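# The finite-grid instability without a grid: a sum rule and a rigidity theorem for classical and learned field solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle simulations can heat a uniform drifting plasma that is physically stable. This finite-grid instability is usually attributed to aliasing on the mesh, and avoiding it is a main motivation for mesh-free neural field solvers such as NEOPIC. We determine which field solvers avoid it, in every dimension and without assuming a mesh or an architecture. Let $\Omega$ be the matrix of the solver's linear response in the Fourier basis. For an energy-conserving solver with $\Omega\ge0$, the total growth rate $\Gamma(u)$ of a cold beam of speed $u$ obeys the exact sum rule
$$\frac2\pi\int_0^\infty\Gamma(u)\,\frac{du}{u}=\sum_k\Big(\sqrt{\Omega_{kk}}-(\sqrt\Omega)_{kk}\Big).$$
The right-hand side vanishes only for a Fourier multiplier, that is, for the response of a particle-in-Fourier scheme. Without any conservation law, all cold beams are stable if and only if their dispersion relation is exactly that of such a scheme. For the fully discrete method with $N$ random particles, an instability of growth rate $\gamma$ raises the temperature by a fixed factor at time $(1+o(1))\log N/(2\gamma)$. This covers the standard cloud-in-cell scheme and alias-free networks of arbitrarily high accuracy. In contrast, in continuous time, a learned translation-invariant energy with nonnegative Hessian preserves the temperature for times exponential in $N$.

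## 1. Introduction

A particle method for the Vlasov–Poisson system consists of a time integrator and a field solver, which maps the empirical measure of the particles to a force. The simplest test of such a method is a uniform Maxwellian plasma. It is stationary and stable for every drift velocity and temperature.

Particle-in-cell (PIC) schemes have been known since 1970 to fail this test when the plasma is cold enough [2, 3]. Energy-conserving formulations [4, 5], smoother shape functions and filters reduce the instability. The particle-in-Fourier (PIF) scheme [6, 7] removes it.

Muralikrishnan et al. [1] recently proposed NEOPIC, in which the field solver is a neural operator on measures. They view PIC, PIF, tree codes and networks as instances of one map from particles to fields. They require this map not to alias, with the finite-grid instability in mind, and prove that their network meets the requirement. They leave open whether it is free of numerical heating, which their exponentially growing error bounds cannot decide.

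Their abstract viewpoint raises a question that the analysis of individual schemes does not reach: *among all field solvers, which are free of the finite-grid instability, and how much instability must the others have?* Our contributions are the following.

1. A sum rule for energy-conserving solvers (Theorem 1). The growth rate, integrated over all drift speeds, equals an explicit measure of the departure from translation invariance. No smallness is assumed.
2. A rigidity theorem for general solvers (Theorem 2). Stability of all cold beams forces the dispersion relation of a PIF scheme. An energy-conserving solver is stable on all Maxwellians exactly when its response is a nonnegative Fourier multiplier.
3. A proof of numerical heating for the particle scheme itself, with the sharp heating time (Theorem 3), and a class of nonlinear learned solvers that do not heat for exponentially long times (Theorem 4).
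4. Consequences for existing methods (Section 6). No filter or Poisson stencil makes B-spline PIC unconditionally stable, and the absence of aliasing does not protect NEOPIC.

### 1.1 Related work

The classical analysis [2, 3, 5] uses the periodicity of a uniform grid to obtain a scalar dispersion relation with a sum over aliases. Barnes and Chacón [9] solved this relation numerically for energy-conserving schemes and found a stable region below a Mach number of about one. Adams, Werner and Cary [10] measured growth rates for several schemes, found heating in each, and derived cold-beam stability limits for some. Huang et al. [8] traced the instability to the loss of spectral fidelity in deposition and interpolation. These works treat particular schemes. We are not aware of an earlier sum rule, a classification of stable solvers, or a proof of heating for the $N$-particle PIC dynamics.

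Theorem 2 is in the spirit of the Motzkin–Taussky theorem [11], where a spectral hypothesis on a matrix pencil forces its determinant to split into linear factors. For a stable finite matrix, inequality (7) below also follows from the convexity of sums of roots of hyperbolic polynomials [12]. Here the matrices are infinite and the unstable case is quantified. Theorem 1 is analogous to Bode's integral [14]. The idea of measuring noncommutativity by integrating imaginary parts of eigenvalues appears, for linear Hermitian pencils, in the work of Heinävaara [13].

The bootstrap in Theorem 3 is of the type used by Guo and Strauss [15]. Han-Kwan and Nguyen [16] showed that particle systems can leave physically unstable equilibria in time $O(\log N)$. The change of measure in Theorem 4 is the one underlying Jarzynski's identity [17].

Section 2 defines the linear response, and Section 3 studies complex drift velocities. Section 4 proves the sum rule and the rigidity theorem. Section 5 treats heating, and Section 6 contains the applications.

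## 2. Field solvers and their linear response

### 2.1 Setting and assumptions

We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure, written $dx$ or $1$. Units are chosen so that the exact acceleration satisfies $\nabla\cdot E=\rho-1$. A *field solver* is a map $\mathcal E$, possibly nonlinear, from probability measures to bounded vector fields. The particles follow
$$\dot x_p=v_p,\qquad \dot v_p=\mathcal E[\mu_N](x_p),\qquad \mu_N=\frac1N\sum_{p=1}^N\delta_{x_p}.\tag{1}$$

**Assumptions.**

**(A1)** *Linear response.* We have $\mathcal E[1]=0$. There is a linear map $K$ such that $\mathcal E[1+\varepsilon\rho]=\varepsilon K\rho+o(\varepsilon)$ in $L^1$ for real trigonometric polynomials $\rho$ of mean zero.

Let $K_{lk}\in\mathbb C^d$ be the $l$-th Fourier coefficient of $Ke^{ik\cdot x}$.

**(A2)** *Regularization.* For $w_k=1$ or for $w_k=|k|$, the matrix
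$$\Omega_{lk}=i\,l\cdot K_{lk}\,w_k/w_l,\qquad l,k\in\mathbb Z^d\setminus\{0\},$$
defines a trace class operator on $\ell^2$.

The solver is *energy conserving* if $K=-\nabla G$ with $G$ Hermitian, as happens when the force derives from a potential energy. We then take $w_k=|k|$, so that $\Omega_{lk}=|l|G_{lk}|k|$ is self-adjoint. The solver is *antisymmetric* if $K_{kl}=-\overline{K_{lk}}$, which is the law of action and reaction. For PIF, $\Omega$ is diagonal with nonnegative entries.

We write $\|\cdot\|_1$ for the trace norm and $\mathbb C_+$ for the open upper half-plane. We use the following facts about a trace class operator $T$ with eigenvalues $\lambda_j$, counted with algebraic multiplicity [18].

- $\det(I-T)=\prod_j(1-\lambda_j)$ and $\operatorname{tr}T=\sum_j\lambda_j$.
- The determinant is continuous in trace norm, and $|\det(I-T)-1|\le e^{\|T\|_1}-1$.
- $\det(I-ST)=\det(I-TS)$ for bounded $S$.
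- If $S_n\to S$ strongly, then $S_nT\to ST$ in trace norm.

### 2.2 The dispersion relation

Let $M_{\mathbf u,\theta}$ be the Gaussian with mean $\mathbf u\in\mathbb R^d$ and covariance $\theta I$. Its Debye length is $\sqrt\theta$, and $\theta=0$ is a *cold beam*.

In the linearized dynamics, particles of velocity $v$ are displaced by $\xi$, where $(\partial_t+v\cdot\nabla)^2\xi=K\rho$ and $\rho=-\nabla\cdot\int\xi\,dM_{\mathbf u,\theta}$. A growing mode proportional to $e^{-i\omega t}$ therefore exists exactly when $\omega\in\mathbb C_+$ is a zero of
$$\mathcal D_{\mathbf u,\theta}(\omega)=\det\big(I-\chi(\omega)\Omega\big),\qquad \chi=\operatorname{diag}(\chi_k),\quad\chi_k(\omega)=\int\frac{dM_{\mathbf u,\theta}(v)}{(\omega-k\cdot v)^2}.\tag{2}$$
We call $(\mathbf u,\theta)$ *unstable* if there is such a zero, and *stable* otherwise.

Since $|\chi_k|\le(\operatorname{Im}\omega)^{-2}$, we have $\mathcal D_{\mathbf u,\theta}\to\mathcal D_{\mathbf u,0}$ locally uniformly as $\theta\to0$. By Hurwitz's theorem, an unstable cold beam remains unstable at all sufficiently small temperatures.

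Fix a unit vector $e$ with rationally independent components, taking $e=1$ if $d=1$. The numbers $d_k=k\cdot e$ are then distinct. For $u>0$, let $\Gamma(u)\in[0,\infty]$ be the sum of the imaginary parts of the zeros of $\mathcal D_{ue,0}$ in $\mathbb C_+$, with multiplicity. The *integrated growth rate* is
$$\mathcal I=\frac2\pi\int_0^\infty\Gamma(u)\,\frac{du}u .$$

## 3. Complex drift velocities

The frequencies of a slow beam are set by the eigenvalues of $\Omega$. A fast beam averages the solver over translations, so its frequencies are set by the diagonal of $\Omega$. We connect the two limits by making the inverse speed complex.

Put $D=\operatorname{diag}(d_k)$ and
$$\Delta(\omega,s)=\det\big(I-s^2(\omega-D)^{-2}\Omega\big),\qquad\omega\in\mathbb C_+,\ s\in\mathbb C .$$
Let $\omega_j(s)$ be its zeros in $\mathbb C_+$, and define
$$H(y,s)=\sum_j\big(\operatorname{Im}\omega_j(s)-y\big)_+,\qquad y\ge0.$$
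For $s>0$ we have $\Delta(\omega,s)=\mathcal D_{e/s,0}(\omega/s)$. Hence $H(0,\pm s)=s\,\Gamma(1/s)$, and
$$\mathcal I=\frac1\pi\int_{\mathbb R}\frac{H(0,\sigma)}{\sigma^2}\,d\sigma.\tag{3}$$

**Lemma 1 (Subharmonicity).** *For $y>0$,*
$$H(y,s)\le\frac{|s|^2\|\Omega\|_1}{2y}.$$
*If $y,b\ge0$ and $y+b>0$, then $s\mapsto H(y+b\operatorname{Im}s,s)$ is continuous and subharmonic in $\mathbb C_+$. If $y>0$, it is continuous up to the real axis.*

*Proof.* Let $R=(\omega-D)^{-1}$, and let $\Omega=\sum_n\sigma_n\langle\cdot,g_n\rangle f_n$ be a singular value decomposition. Then $\Delta=\det(I-s^2R\Omega R)$, and, since $R$ is normal,
$$\|R\Omega R\|_1\le q(\omega):=\sum_n\sigma_n\|Rf_n\|\,\|Rg_n\|\le\|\Omega\|_1(\operatorname{Im}\omega)^{-2}.$$
By dominated convergence, $q\to0$ as $|\omega|\to\infty$ in any half-plane $\operatorname{Im}\omega\ge y>0$. For a unit vector $f$ we have $\int\|R(x+iy)f\|^2dx=\pi/y$, so $\int q(x+iy)\,dx\le\pi\|\Omega\|_1/y$.

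Thus $\Delta\to1$ at infinity in such a half-plane, locally uniformly in $s$, and has finitely many zeros there. Write $\zeta_j=\omega_j-iy$. The Poisson–Jensen formula gives
$$\log|\Delta(iy+it,s)|=\sum_{\operatorname{Im}\zeta_j>0}\log\Big|\frac{it-\zeta_j}{it-\bar\zeta_j}\Big|+\frac1\pi\int\frac{t\,\log|\Delta(x+iy,s)|}{x^2+t^2}\,dx .$$
The left-hand side is $O(t^{-2})$. Multiplying by $t$ and letting $t\to\infty$ yields
$$H(y,s)=\frac1{2\pi}\int\log|\Delta(x+iy,s)|\,dx.$$
The bound follows from $\log|\Delta|\le|s|^2q$.

Locally in $s$, the zeros that contribute to $H(y+b\operatorname{Im}s,s)$ are among the roots of a monic polynomial factor of $\Delta$ with holomorphic coefficients. This gives continuity. Outside a discrete set of $s$ these roots are holomorphic, and the function is a finite sum of positive parts of harmonic functions. Isolated points are removable for continuous subharmonic functions. ∎

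**Lemma 2 (Slow and fast beams).** *Suppose that $\mathcal I<\infty$. Then the eigenvalues $\lambda_j$ of $\Omega$ and the entries $\Omega_{kk}$ are real and nonnegative. For $b>0$ define*
$$A(b)=\sum_j\big(\sqrt{\lambda_j}-b\big)_+,\qquad B(b)=\sum_k\big(\sqrt{\Omega_{kk}}-b\big)_+ .$$

*(i) For $y\ge0$, $H(y+b\operatorname{Im}s,s)/\operatorname{Im}s\to A(b)$ as $s\to\infty$ along any ray in $\mathbb C_+$.*

*(ii) If $\Omega_{kk}>0$, then $\Delta(\cdot,it)$ has a zero $d_k+it\sqrt{\Omega_{kk}}+o(t)$ as $t\downarrow0$. In particular, $\liminf_{t\downarrow0}H(bt,it)/t\ge B(b)$.*

*Proof.* Write $s=re^{i\vartheta}$. As $r\to\infty$, $(\zeta-D/r)^{-2}\to\zeta^{-2}I$ strongly, uniformly on each half-plane $\operatorname{Im}\zeta\ge\eta>0$. As $r\to0$, $(\zeta+(d_k-D)/r)^{-2}$ tends strongly, locally uniformly in $\zeta$, to $\zeta^{-2}$ times the $k$-th coordinate projection. With the same uniformity, and without any assumption on $\mathcal I$, we obtain
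$$\Delta(r\zeta,s)\to\prod_j\big(1-e^{2i\vartheta}\lambda_j/\zeta^2\big)\qquad(r\to\infty),\tag{4}$$
$$\Delta(d_k+r\zeta,s)\to1-e^{2i\vartheta}\Omega_{kk}/\zeta^2\qquad(r\to0).\tag{5}$$

Take $\vartheta=0$. A number outside $[0,\infty)$ has a square root in $\mathbb C_+$. If some $\lambda_j$ or $\Omega_{kk}$ were such a number, Hurwitz's theorem would bound $\Gamma$ away from zero near $u=0$ or $u=\infty$. This would give $\mathcal I=\infty$.

Now take $0<\vartheta<\pi$. The limit in (4) tends to $1$ at infinity and the convergence is uniform, so the zeros with $\operatorname{Im}\zeta\ge\eta$ remain bounded. Hurwitz's theorem identifies their limits as the points $e^{i\vartheta}\sqrt{\lambda_j}$, which gives (i). Statement (ii) follows from (5), because different $k$ give different zeros for small $t$. ∎

**Proposition 1 (Comparison of the two limits).** *Suppose that $\mathcal I<\infty$. For $b>0$ and $s\in\mathbb C_+$,*
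$$\frac{H(b\operatorname{Im}s,s)}{\operatorname{Im}s}\le A(b)+\frac1\pi\int_{\mathbb R}\frac{H(0,\sigma)}{|\sigma-s|^2}\,d\sigma.\tag{6}$$
*Moreover,*
$$B(b)\le A(b)+\mathcal I,\qquad\int_0^\infty A\,db=\int_0^\infty B\,db=\tfrac12\operatorname{tr}\Omega .\tag{7}$$

*Proof.* Fix $y>0$ and put $\Psi(s)=H(y+b\operatorname{Im}s,s)$. By Lemma 1, $\Psi(s)$ is at most its integral against the harmonic measure of the upper half-disc of radius $r>|s|$.

On the diameter, this measure is dominated by the Poisson kernel of the half-plane, and $\Psi(\sigma)\le H(0,\sigma)$. On the arc, reflection shows that its density with respect to $d\vartheta$ is
$$\frac{r^2-|s|^2}{2\pi}\Big(\frac1{|re^{i\vartheta}-s|^2}-\frac1{|re^{i\vartheta}-\bar s|^2}\Big)=\frac{2\operatorname{Im}s\,\sin\vartheta}{\pi r}\,(1+o(1)),$$
uniformly in $\vartheta$ as $r\to\infty$. By Lemma 1,
$$r^{-1}\Psi(re^{i\vartheta})\sin\vartheta\le\|\Omega\|_1/(2b).$$
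By Lemma 2(i), the left-hand side tends to $A(b)\sin^2\vartheta$. The contribution of the arc therefore tends to $A(b)\operatorname{Im}s$. Letting $y\downarrow0$ proves (6).

For $s=it$, the integral term in (6) is at most $\mathcal I$ by (3). Lemma 2(ii) then gives the inequality in (7). The identity follows from $\int_0^\infty(a-b)_+\,db=a^2/2$ and $\sum_j\lambda_j=\sum_k\Omega_{kk}$. ∎

## 4. The sum rule and rigidity

### 4.1 Energy-conserving solvers

If a self-adjoint $\Omega$ has a negative eigenvalue, then $\mathcal I=\infty$ by Lemma 2. In the remaining case, $\mathcal I$ can be computed exactly.

**Theorem 1 (Sum rule).** *Assume (A1), (A2) and $\Omega=\Omega^*\ge0$. Then, as an identity in $[0,\infty]$,*
$$\frac2\pi\int_0^\infty\Gamma(u)\,\frac{du}u=\sum_k\Big(\sqrt{\Omega_{kk}}-(\sqrt\Omega)_{kk}\Big).\tag{8}$$
*Every term on the right is nonnegative, and the sum vanishes if and only if $\Omega$ is diagonal.*

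*Proof.* The last statement follows from $\Omega_{kk}=\sum_l|(\sqrt\Omega)_{lk}|^2$. Denote the sum by $\mathcal S$.

*Step 1: finite matrices.* Suppose that $\Omega$ is supported on $n$ coordinates and is positive definite there. The $\omega_j(s)$ are then the roots in $\mathbb C_+$ of the monic polynomial
$$\det\big((\omega-D)^2-s^2\Omega\big)$$
of degree $2n$. A real root with null vector $f$ satisfies $\|(\omega-D)f\|^2=s^2\langle\Omega f,f\rangle$. This is impossible for $s\in\mathbb C_+$, so the number of roots in $\mathbb C_+$ is constant there. It equals $n$, because the polynomial is real for imaginary $s$.

The sum of these $n$ roots is holomorphic in $s\in\mathbb C_+$. Hence $H(0,s)$ is nonnegative and harmonic. It is continuous up to the real axis, being the sum of $(\operatorname{Im}\omega)_+$ over all $2n$ roots. The Herglotz representation gives a constant $c$ with
$$\frac{H(0,it)}t=c+\frac1\pi\int_{\mathbb R}\frac{H(0,\sigma)}{\sigma^2+t^2}\,d\sigma .$$
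Each of the limits (4) and (5) accounts for all $n$ roots. Letting $t\to\infty$ gives $c=\operatorname{tr}\sqrt\Omega$. Letting $t\downarrow0$ gives $\sum_k\sqrt{\Omega_{kk}}=c+\mathcal I$ by monotone convergence. This is (8).

*Step 2: $\mathcal I\le\mathcal S$.* Let $P_n$ be coordinate projections of rank $n$ that increase to the identity, and put $\Omega_n=P_n\Omega P_n+n^{-4}P_n$. Then $\Omega_n\to\Omega$ in trace norm. By Hurwitz's theorem, $\Gamma(u)\le\liminf_n\Gamma_n(u)$ for every $u$.

Since $(P_n\sqrt\Omega P_n)^2\le\Omega_n$, operator monotonicity of the square root gives $P_n\sqrt\Omega P_n\le\sqrt{\Omega_n}$. The sum $\mathcal S_n$ belonging to $\Omega_n$ is therefore at most $\mathcal S+1/n$. Fatou's lemma and Step 1 give $\mathcal I\le\mathcal S$.

*Step 3: $\mathcal S\le\mathcal I$.* We may assume $\mathcal I<\infty$. The function
$$p_\varepsilon(x)=\frac1\varepsilon\int_0^\varepsilon(\sqrt x-b)_+\,db=\begin{cases}x/(2\varepsilon),&x\le\varepsilon^2,\\ \sqrt x-\varepsilon/2,&x\ge\varepsilon^2,\end{cases}$$
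is concave and tends uniformly to $\sqrt x$ as $\varepsilon\to0$. Averaging the inequality in (7) over $0<b<\varepsilon$ gives
$$\sum_k\Big(p_\varepsilon(\Omega_{kk})-\big(p_\varepsilon(\Omega)\big)_{kk}\Big)\le\mathcal I .$$
Each term is nonnegative by Jensen's inequality. Fatou's lemma completes the proof. ∎

**Remark 1 (An elementary check).** Let $d=1$, and let $\Omega$ have all four entries equal to one on the modes $\pm1$. Then (2) is the classical two-stream relation, with $\Gamma(u)^2=\sqrt{1+4u^2}-1-u^2$ for $u<\sqrt2$ and $\Gamma=0$ beyond. Substituting $q=\sqrt{1+4u^2}$ gives
$$\mathcal I=\frac1\pi\int_1^3\sqrt{(q-1)(3-q)}\;\frac{q\,dq}{q^2-1}=2-\sqrt2,$$
in agreement with (8).

### 4.2 General solvers

Momentum-conserving PIC schemes and unconstrained networks generally have a non-self-adjoint response. The first two parts of the next theorem need no symmetry.

**Theorem 2 (Rigidity).** *Assume (A1) and (A2).*

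*(i) The integrated growth rate satisfies*
$$\Big|\sum_{l\ne k}\Omega_{lk}\Omega_{kl}\Big|\le8\,\|\Omega\|^{3/2}\,\mathcal I .$$

*(ii) All cold beams $ue$, $u>0$, are stable if and only if $\Omega_{kk}\ge0$ for all $k$ and*
$$\mathcal D_{ue,0}(\omega)=\prod_k\Big(1-\frac{\Omega_{kk}}{(\omega-u\,k\cdot e)^2}\Big)\qquad\text{for all }u>0,\ \omega\in\mathbb C_+ .\tag{9}$$
*In that case the nonzero eigenvalues of $\Omega$ coincide, with multiplicity, with its nonzero diagonal entries.*

*(iii) Suppose that the solver is energy conserving, or that it is antisymmetric and $d=1$. Then the following are equivalent:*

- *(a) all Maxwellians $(\mathbf u,\theta)$ with $\theta>0$ are stable;*
- *(b) all cold beams $ue$ are stable;*
- *(c) $\Omega$ is diagonal with nonnegative entries.*

*Proof.* (i) Assume $\mathcal I<\infty$ and put $\alpha=\|\Omega\|^{1/2}$. Both $A$ and $B$ vanish beyond $\alpha$. By (7), the function $f=\mathcal I+A-B$ is nonnegative on $(0,\alpha)$ and has integral $\alpha\mathcal I$ there. Since $12\int_0^\infty b^2(a-b)_+\,db=a^4$,
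$$\sum_{l\ne k}\Omega_{lk}\Omega_{kl}=\sum_j\lambda_j^2-\sum_k\Omega_{kk}^2=12\int_0^\alpha b^2f(b)\,db-4\alpha^3\mathcal I .$$
The right-hand side lies between $-4\alpha^3\mathcal I$ and $8\alpha^3\mathcal I$.

(ii) The product (9) with $\Omega_{kk}\ge0$ has no zeros in $\mathbb C_+$. Conversely, suppose that $\Gamma\equiv0$. Then (7) gives $B\le A$ with equal integrals, so $A=B$ by continuity. Differentiating twice in $b$ proves the statement about eigenvalues.

Fix $b>0$ and consider
$$V(s)=B(b)\operatorname{Im}s-H(b\operatorname{Im}s,s).$$
This function is superharmonic in $\mathbb C_+$ by Lemma 1, and nonnegative by (6). Lemma 2(ii) gives $V(it)=o(t)$ as $t\downarrow0$.

If $V$ were not identically zero, it would be strictly positive. By the minimum principle it would then dominate a positive multiple of $\log|(s+i)/(s-i)|$ outside a small disc about $i$. This gives $V(it)\ge ct$ for small $t$, a contradiction. Hence $V\equiv0$ for every $b$.

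It follows that, for every $s\in\mathbb C_+$, the numbers $\operatorname{Im}\omega_j(s)/\operatorname{Im}s$ are exactly the positive $\sqrt{\Omega_{kk}}$, with multiplicity. These values accumulate only at zero. Fix one of them, $a$, with multiplicity $n_a$.

The $n_a$ zeros on the line $\operatorname{Im}\omega=a\operatorname{Im}s$ are separated from all other zeros. The polynomial $\prod(z-\omega_j(s)+as)$, taken over them, therefore has coefficients holomorphic in $s\in\mathbb C_+$. These coefficients are real, hence constant. By Lemma 2(ii), its roots are the $n_a$ distinct numbers $d_k$ with $\sqrt{\Omega_{kk}}=a$.

Thus $\Delta(\cdot,s)$ has the same zeros in $\mathbb C_+$, with multiplicity, as
$$\Delta_0(\omega,s)=\prod_k\big(1-s^2\Omega_{kk}(\omega-d_k)^{-2}\big).$$
By evenness this also holds for $\operatorname{Im}s<0$, and for real $s$ neither function has zeros. The quotient $\Delta/\Delta_0$ is therefore holomorphic and zero-free on $\mathbb C_+\times\mathbb C$; joint holomorphy follows from Cauchy's formula in $\omega$.

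For fixed $\omega$, both functions have the form $\prod_j(1-s^2\nu_j)$ with $\sum_j|\nu_j|<\infty$. They have the same zeros in $s$, so they are equal. This proves (9).

(iii) The implication (a)⇒(b) was shown in Section 2.2.

For (c)⇒(a), let $g$ be the standard Gaussian density and $z=(\omega-k\cdot\mathbf u)/(|k|\sqrt\theta)$. Integration by parts and symmetrization give
$$\chi_k(\omega)=-\frac1{\theta|k|^2}\int\frac{y^2g(y)}{y^2-z^2}\,dy .$$
For $z\in\mathbb C_+$ this number is nonreal or negative. Hence no factor of $\prod_k(1-\Omega_{kk}\chi_k)$ vanishes.

For (b)⇒(c), the diagonal is nonnegative by (ii). If $\Omega$ is self-adjoint, (i) shows that $\sum_{l\ne k}|\Omega_{lk}|^2=0$.

In the antisymmetric case with $d=1$, we have $\Omega_{lk}\Omega_{kl}=lk|K_{lk}|^2$, and these numbers are absolutely summable. Comparing the coefficients of $s^4$ in $\log\Delta=\log\Delta_0$ gives
$$0=\sum_{l\ne k}\frac{lk|K_{lk}|^2}{(\omega-l)^2(\omega-k)^2}=\int\frac{d\nu(x)}{(\omega-x)^4},\qquad\nu=\sum_{l\ne k}lk|K_{lk}|^2\beta_{lk}.$$
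Here $\beta_{lk}$ is the image of $6t(1-t)\,dt$ on $[0,1]$ under $t\mapsto tl+(1-t)k$. The Cauchy transform of the finite real measure $\nu$ has zero third derivative and decays at $i\infty$. Hence $\nu=0$.

Only pairs with $lk<0$ contribute to $\nu((-1,1))$, all with the same sign, so their $K_{lk}$ vanish. The identity $\nu(\mathbb R)=0$ then removes the remaining pairs. ∎

## 5. Numerical heating

We now return to the nonlinear particle system. The initial particles are independent samples of $dx\otimes M_{\mathbf u,\theta}$ with $\theta>0$. Their temperature is
$$\Theta_N(t)=\frac1{dN}\sum_p|v_p(t)-\bar v(t)|^2,\qquad\bar v=\frac1N\sum_pv_p .$$

### 5.1 Unstable solvers

Let $W_1$ be the Wasserstein distance. The following assumption implies (A1) and (A2). It is verified for PIC and NEOPIC in Section 6.

**(A3)** *Finitely many features.* There are Lipschitz maps $\varphi:\mathbb T^d\to\mathbb R^n$, of mean zero, and $\psi:\mathbb T^d\to\mathbb R^{d\times n}$ such that, with $m[\mu]=\int\varphi\,d\mu$,
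$$\|\mathcal E[\mu]-\psi\,m[\mu]\|_\infty\le C\,|m[\mu]|\;W_1(\mu,1).$$
The map $\varphi$ is $C^2$, with bounded second derivatives, outside a finite union $\mathcal F$ of closed flat cell faces, which may be empty. The forces in (1) are Lipschitz in the particle positions.

We treat both (1) and the staggered leapfrog scheme with step $h>0$,
$$v_p^{j+1}=v_p^j+h\,\mathcal E[\mu_N^j](x_p^j),\qquad x_p^{j+1}=x_p^j+h\,v_p^{j+1}.$$
The value $h=0$ stands for (1). Let $\tau$ be Lebesgue measure on $[0,\infty)$ if $h=0$, and $h\sum_{j\ge0}\delta_{jh}$ otherwise. Times belong to the support of $\tau$. Convolutions and the transform $\hat f(\omega)=\int e^{i\omega t}f(t)\,d\tau(t)$ are taken with respect to $\tau$. In both cases,
$$x_p(t)=x_p(0)+tv_p(0)+\int_0^t(t-s)\,\mathcal E[\mu_N(s)](x_p(s))\,d\tau(s).$$

The dispersion function $\mathcal D^h_{\mathbf u,\theta}$ is (2) with
$$\chi_k^h(\omega)=-\iint t\,e^{i(\omega-k\cdot v)t}\,d\tau(t)\,dM_{\mathbf u,\theta}(v).$$
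These numbers are bounded by $(\operatorname{Im}\omega)^{-2}$ and tend to $\chi_k$ as $h\to0$. Every instability therefore persists for all sufficiently small time steps.

**Theorem 3 (Heating time).** *Assume (A3), and fix $\mathbf u$, $\theta>0$ and $h\ge0$. Suppose that $\mathcal D^h_{\mathbf u,\theta}$ has zeros in $\mathbb C_+$. Let $\gamma$ be their largest imaginary part, and put $T_N=\log N/(2\gamma)$. There is $\kappa>0$ such that, for every $\varepsilon\in(0,1)$, as $N\to\infty$,*
$$\sup_{t\le(1-\varepsilon)T_N}|\Theta_N(t)-\theta|\to0\quad\text{in probability},$$
$$\mathbb P\Big(\max_{t\le(1+\varepsilon)T_N}\Theta_N(t)\ge(1+\kappa)\theta\Big)\to1 .$$

*Proof.* We follow the particles up to time $2T_N$ and write $\langle t\rangle=1+t$. The symbol $\delta_N$ denotes any quantity that is at most $N^{-c}$, for some $c>0$, with probability tending to one. It absorbs powers of $T_N$ and tight factors.

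*Step 1: a Volterra equation.* Put $X_p(t)=x_p(0)+tv_p(0)$ and $\xi_p=x_p-X_p$, and define
$$m(t)=m[\mu_N(t)],\qquad Y(t)=\int_0^t(t-s)|m(s)|\,d\tau(s).$$
Let $\epsilon_N$ be the $W_1$ distance in phase space between the initial empirical measure and its law. For a law with all moments finite, $\mathbb E\epsilon_N\le CN^{-c}$ [19], so $\epsilon_N=\delta_N$.

By (A3), $|\xi_p|\le CY$ and $W_1(\mu_N(t),1)\le\delta_N+CY(t)$. Since $Y$ is nondecreasing,
$$\xi_p(t)=\int_0^t(t-s)\,\psi(X_p(s))\,m(s)\,d\tau(s)+O\big((\delta_N+Y)Y\big).$$

Testing against a Lipschitz cutoff at scale $r+\sqrt{\epsilon_N}$ shows that the fraction of the $X_p(t)$ within distance $r$ of $\mathcal F$ is at most $Cr+\delta_N$, uniformly in $r$ and $t$. The remainder
$$\varphi(X_p+\xi_p)-\varphi(X_p)-\nabla\varphi(X_p)\xi_p$$
is $O(Y)$ for particles within distance $CY$ of $\mathcal F$, and $O(Y^2)$ for the others. (We set $\nabla\varphi=0$ on $\mathcal F$.) Its average is therefore $O((\delta_N+Y)Y)$.

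Similarly, cutting off $\nabla\varphi$ within distance $\sqrt{\epsilon_N}$ of $\mathcal F$ produces a function with Lipschitz constant $O(\epsilon_N^{-1/2})$. It follows that the average of $\nabla\varphi(X_p(t))\psi(X_p(s))$ differs from its expectation by $\delta_N$, uniformly in $s$ and $t$. Altogether,
$$m=S+L*m+F,\qquad|F|\le C(\delta_N+Y)Y,\tag{10}$$
where
$$S(t)=\frac1N\sum_p\varphi(X_p(t)),\qquad L(t)=t\iint\nabla\varphi(x+tv)\,\psi(x)\,dx\,dM_{\mathbf u,\theta}(v).$$
In terms of Fourier coefficients, $\hat L=\sum_k\varphi_{-k}\,\chi^h_k\,(ik^{\mathsf T}\psi_k)$ and $\Omega_{lk}=il^{\mathsf T}\psi_l\,\varphi_{-k}$. Hence $\det(I-\hat L)=\mathcal D^h_{\mathbf u,\theta}$.

*Step 2: the noise excites the fastest mode.* Let $J$ be the resolvent kernel, defined by $I+\hat J=(I-\hat L)^{-1}$. Let $\nu+1$ be the highest order of its poles on the line $\operatorname{Im}\omega=\gamma$. Let $\omega_1,\dots,\omega_q$ be the poles of that order there, taken modulo $2\pi/h$ if $h>0$. Moving the inversion contour slightly below this line gives
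$$J(t)=\langle t\rangle^\nu\sum_je^{-i\omega_jt}J_j+O\big(\langle t\rangle^{\nu-1}e^{\gamma t}\big),\qquad J_j\ne0 .$$
For $h>0$ this is Cauchy's formula in the variable $e^{i\omega h}$. For $h=0$, write $\hat J=\hat L+\hat L^2(I-\hat L)^{-1}$. Since $|L(t)|\le Ct$, the transform $\hat L$ is square integrable on horizontal lines and tends to zero at infinity in each half-plane $\operatorname{Im}\omega\ge y>0$. This justifies the shift for the second term.

Both $S$ and its time derivative are averages of independent centred variables, with second moments at most $C/N$. From
$$\sup_te^{-\gamma t/2}|S(t)|\le C\int_0^\infty e^{-\gamma t/2}\big(|S|+|S'|\big)\,dt$$
we see that $\sqrt N\sup_te^{-\gamma t/2}|S(t)|$ is tight.

Put $c_j=J_j\hat S(\omega_j)$ and $Z=\sum_j|c_j|$. By the central limit theorem, $\sqrt Nc_1$ converges in law to a centred Gaussian vector. We claim that this vector is not identically zero.

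The contribution of one particle to $Nc_1$ has Fourier coefficients $J_1\varphi_k\int e^{i(\omega_1+k\cdot v)t}d\tau(t)$ in $x$, and the integral never vanishes. If this contribution were zero almost surely, then $J_1\varphi\equiv0$ and hence $J_1L\equiv0$. The leading Laurent coefficient of $(I+\hat J)(I-\hat L)=I$ gives $J_1(I-\hat L(\omega_1))=0$. We would obtain $J_1=0$, which proves the claim.

Consequently both $\sqrt NZ$ and its reciprocal are tight. With $g(t)=Z\langle t\rangle^\nu e^{\gamma t}$, we conclude that
$$m_{\rm lin}:=S+J*S=\langle t\rangle^\nu\sum_jc_je^{-i\omega_jt}+O\big(\Xi_N\,g(t)/\langle t\rangle\big)\tag{11}$$
for a tight sequence $\Xi_N$.

*Step 3: growth to a fixed amplitude.* For a small constant $\eta>0$, let $T$ be the last time with $g(T)\le\eta$. Then $T/T_N\to1$ in probability.

Suppose that $|m-m_{\rm lin}|\le g$ before some time $t\le T$. Then $Y(s)\le C(1+\Xi_N/\langle s\rangle)g(s)$ for $s\le t$. By (10), $m-m_{\rm lin}=F+J*F$. Since $g^2$ grows at twice the exponential rate of $J$,
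$$|m(t)-m_{\rm lin}(t)|\le\delta_N\,g(t)+C\big(1+\Xi_N/\langle t\rangle\big)^2g(t)^2.$$
Splitting at $T/2$ shows that $\sup_{t\le T}g(t)/\langle t\rangle^2\to0$ in probability. Hence
$$|m-m_{\rm lin}|\le\big(C\eta+o_{\mathbb P}(1)\big)\,g.\tag{12}$$
For small $\eta$, continuity (or induction if $h>0$) extends (12) to $[0,T]$ with probability tending to one.

The functions $e^{-i\omega_jt}$ are linearly independent on a time window of some fixed length $\ell$. The maximum over $[T-\ell,T]$ of the main term in (11) is therefore at least $c\eta$, with $c$ independent of $\eta$. Fix $\eta$ small enough. Then (11) and (12) give a constant $\eta_1>0$ such that
$$\mathbb P\Big(\max_{t\le(1+\varepsilon)T_N}|m(t)|\ge\eta_1\Big)\to1.\tag{13}$$
They also give $|m|\le\delta_N$ on $[0,(1-\varepsilon)T_N]$. On that interval all velocities change by at most $\delta_N$, which proves the first assertion.

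*Step 4: bunching forces heating.* The dynamics preserves phase-space volume, because the force does not depend on the velocities. Consider the event
$$(1-\kappa)dN\theta\le\sum_p|v_p(0)-\mathbf u|^2\le2dN\theta,$$
whose probability tends to one. On this event the initial $N$-particle density is at most $(2\pi\theta)^{-dN/2}e^{-(1-\kappa)dN/2}$. Since the forces are bounded, the mean speed stays below $C\log N$ up to time $2T_N$.

Let $\mathcal A$ be the set of configurations with
$$|m|\ge\eta_1/2,\qquad\Theta_N\le(1+2\kappa)\theta,\qquad|\bar v|\le C\log N.$$
Hoeffding's inequality bounds the volume of its position factor by $Ce^{-c\eta_1^2N}$. Its velocity factor is the product of a $d$-dimensional ball of radius $C\sqrt N\log N$ and a $d(N-1)$-dimensional ball of radius $\sqrt{dN(1+2\kappa)\theta}$. Thus
$$\operatorname{vol}\mathcal A\le N^Ce^{-c\eta_1^2N}\big(2\pi e(1+2\kappa)\theta\big)^{dN/2}.$$
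At any fixed time, the probability that the event above holds and the configuration lies in $\mathcal A$ is at most
$$N^C\exp\big(N(3d\kappa/2-c\eta_1^2)\big).$$

Choose $\kappa$ so that the exponent is negative, and take a union bound over the time steps. If $h=0$, use a grid of spacing $1/N$; between its points $m$ and $\sqrt{\Theta_N}$ change by $o(1)$. With probability tending to one, $|m(t)|\ge\eta_1$ then implies $\Theta_N(t)\ge(1+\kappa)\theta$ for all $t\le2T_N$. Together with (13), this proves the second assertion. ∎

### 5.2 Translation-invariant energies

Fix an integer $r>d/2+3$. Let $\|\cdot\|_{-r}$ be the norm of the space $H^{-r}_0$ of mean-zero Sobolev distributions on $\mathbb T^d$.

**Theorem 4 (No heating for exponentially long times).** *Let $U:H_0^{-r}\to\mathbb R$ be translation invariant and $C^3$, with derivatives bounded on bounded sets and $D^2U(0)\ge0$. Consider (1) with $\mathcal E[\mu]=-\nabla DU(\mu-1)$. For every $\theta>0$ there are $c,C,\eta_0>0$ such that, for all $\mathbf u$, $N$, $T$ and $0<\eta\le\eta_0$,*
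$$\sup_{t\le T}\|\mu_N(t)-1\|_{-r}\le\eta\qquad\text{and}\qquad\sup_{t\le T}|\Theta_N(t)-\Theta_N(0)|\le C\eta^2$$
*hold with probability at least $1-C(1+T/\eta)e^{-cN\eta^2}$.*

*Proof.* By Galilean invariance we may take $\mathbf u=0$. Put $a(t)=\mu_N(t)-1$ and normalize $U(0)=0$. Translation invariance gives $DU(0)=0$. Hence, on bounded sets,
$$-C\|a\|_{-r}^3\le U(a)\le C\|a\|_{-r}^2.$$
The momentum and the energy $\frac12\sum_p|v_p|^2+NU(a)$ are conserved. Thus $\frac d2\Theta_N+U(a)$ is constant, and the second bound follows from the first.

The variable $a(0)$ is an average of bounded independent centred vectors in a Hilbert space. Hoeffding's inequality for such vectors [20] gives $\mathbb P(\|a(0)\|_{-r}\ge\varrho)\le2e^{-c_0N\varrho^2}$. For a constant $\beta<1/2$ chosen below, the event
$$\|a(0)\|_{-r}\le\beta\eta,\qquad\sum_p|v_p(0)|^2\le2dN\theta$$
fails with probability at most $Ce^{-cN\eta^2}$.

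On this event, energy conservation bounds the mean speed, so $a(t)$ is Lipschitz in time uniformly in $N$. If its norm reaches $\eta$ before time $T$, then $\eta/2\le\|a(t)\|_{-r}\le\eta$ at one of $C(1+T/\eta)$ fixed grid times.

Let $F_0$ be the initial $N$-particle density. By conservation of volume and energy, the density at such a configuration $z$ at time $t$ equals
$$F_0(z)\exp\Big(\frac N\theta\big(U(a(0))-U(a(t))\big)\Big)\le F_0(z)\,e^{CN\eta^2(\beta^2+\eta)/\theta}.$$
The set $\|a\|_{-r}\ge\eta/2$ has $F_0$-measure at most $2e^{-c_0N\eta^2/4}$. Choose $\beta$ and $\eta_0$ with $C(\beta^2+\eta_0)/\theta\le c_0/8$, and sum over the grid times. ∎

## 6. Consequences for particle methods

### 6.1 Mesh-based solvers

**Corollary 1 (Local schemes).**

*(i) Consider an energy-conserving solver satisfying (A1) and (A2), on any mesh. Suppose that its potential is expanded in basis functions, at most $w$ of which are nonzero on some open set. If all Maxwellians are stable, then $\Omega$ is diagonal with at most $w$ nonzero entries.*

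*(ii) Consider momentum- or energy-conserving PIC on a uniform grid, with B-splines of degree $p\ge1$ and any shift-invariant filter and field stencil. Suppose that some $\Omega_{kk}\ne0$. Then there is a drift velocity at which all sufficiently cold Maxwellians are unstable. For each of them, Theorem 3 applies for all sufficiently small time steps, provided $p\ge2$ in the energy-conserving case.*

*Proof.* (i) By Theorem 2(iii), $\Omega$ is diagonal. If $\Omega_{kk}\ne0$, then $e^{ik\cdot x}$ belongs, up to an additive constant, to the span of the basis. These functions are linearly independent on every open set.

(ii) With $n$ cells per direction, the shape factor is
$$\hat S_k=\prod_i\Big(\frac{\sin(\pi k_i/n)}{\pi k_i/n}\Big)^{p+1}.$$
The diagonal entries are $\hat S_k^2\,ik\cdot g_k$ or $\hat S_k^2|k|^2g_k$, where the symbol $g_k$ of the grid solve is $n$-periodic in $k$.

If $\Omega_{kk}\ne0$, then some component $k_i$ is not a multiple of $n$. Adding multiples of $n$ to that component keeps $\hat S_k$ nonzero, and the remaining factor is a nonzero polynomial in the multiple. Thus $\Omega$ has infinitely many nonzero diagonal entries. It has finite rank, so Theorem 2(ii) gives an unstable cold beam.

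Finally, (A3) holds with zero remainder, with the centred shape functions as $\varphi$. ∎

For Galerkin B-splines in one dimension, (8) can be evaluated explicitly. The matrix $\Omega$ is an orthogonal projection. On each nonzero residue class modulo $n$ it projects onto a vector $y$ with $|y_k|=|k|^{-p}$, and that class contributes $\|y\|_{\ell^1}/\|y\|_{\ell^2}-1$. Hence $\mathcal I=\infty$ for linear splines, while for quadratic splines
$$\mathcal I=\sum_{j=1}^{n-1}\Big[\Big(1-\tfrac23\sin^2\frac{\pi j}n\Big)^{-1/2}-1\Big].$$

### 6.2 Learned solvers

The network of [1] has a lifting $u^0=\mathcal P(x)$, layers
$$u^{\ell+1}_\mu(x)=\sigma\Big(\mathcal W_\ell u^\ell_\mu(x)+b_\ell+\operatorname{Re}\sum_{k\in\mathcal K}R_\ell(k)\,e^{ik\cdot x}\int u^\ell_\mu(y)e^{-ik\cdot y}\,d\mu(y)\Big)$$
with a finite set of modes $\mathcal K$, and a smooth pointwise projection with output $\mathcal G[\mu]$. The activation $\sigma$ is the GELU and is omitted in the last layer.

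We take $\mathcal P$ smooth and periodic, as suggested in [1, Appendix B]. So that the uniform plasma is stationary, we use the field $\mathcal G[\mu]-\mathcal G[1]$, with or without subtraction of its mean over the particles.

**Proposition 2.** *Every such network satisfies (A3).*

*Proof.* Let $\bar u^\ell$ be the layers for the uniform measure. Let $\varphi$ collect the centred real and imaginary parts of the functions $\bar u^\ell e^{-ik\cdot x}$, $k\in\mathcal K$. Write $m=m[\mu]$ and $W=W_1(\mu,1)$, so that $|m|\le CW\le C$.

We claim that $u^\ell_\mu-\bar u^\ell$ is a linear function of $m$ plus $O(|m|W)$ in $C^1$. This is trivial for $\ell=0$. The change in an integral of layer $\ell$ is
$$\int\bar u^\ell e^{-ik\cdot y}\,d(\mu-1)+\int(u^\ell_\mu-\bar u^\ell)e^{-ik\cdot y}\,dy+\int(u^\ell_\mu-\bar u^\ell)e^{-ik\cdot y}\,d(\mu-1).$$
The first term is linear in $m$. By induction, the second has the claimed form and the third is $O(|m|W)$. Taylor expansion of $\sigma$ completes the induction. The projection and the mean subtraction are treated in the same way, and the forces are smooth in the positions. ∎

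Theorems 2 and 3 therefore apply at every depth and for all weights. All these networks are free of aliasing in the sense of [1, Theorem 1]. The next example shows that neither this property, nor accuracy, nor resolution of the Debye length prevents the instability.

**Proposition 3 (Instability without a grid).** *Let $d=1$ and $k_{\max}\ge2$. For every sufficiently small $\delta>0$, independently of $k_{\max}$, there is a network with the following properties.*

*(i) On every probability measure, its field differs by at most $3\delta$ from the PIF field with modes $|k|\le k_{\max}$.*

*(ii) For every temperature $0<\theta\le1/(512\log(1/\delta))$, there is a drift $u$ with a growing mode of rate $(\frac12+o(1))\delta$ as $\delta\to0$.*

*Proof.* Use one layer and the lifting $(1,\cos x,\sin x)$. The integrals at mode $l$ then determine the Fourier coefficients $\hat\mu_{l-1}$, $\hat\mu_l$ and $\hat\mu_{l+1}$ linearly. The projection can return one channel unchanged [1, Proposition 1]. We can thus realize the PIF field $E_l=-i\hat\mu_l/l$, with $-i\delta\hat\mu_2/2$ added to $E_1$, with $-i\delta\hat\mu_1$ added to $E_2$, and with $E_{-l}=\overline{E_l}$. This proves (i).

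The response is the identity on the retained modes, apart from the entries $\Omega_{12}=\Omega_{21}=\Omega_{-1,-2}=\Omega_{-2,-1}=\delta$. The dispersion function therefore contains the factor
$$(1-\chi_1)(1-\chi_2)-\delta^2\chi_1\chi_2.$$

For $k=1,2$, put
$$g_k(z)=\int_{|v|\le1/8}(z-kv)^{-2}\,dM_{0,\theta}(v).$$
These functions are holomorphic on $|z\mp1|\le1/2$, real on the real axis, and tend to $z^{-2}$ as $\theta\to0$. Hence there are real points $z_1\to1$ and $z_2\to-1$ with $g_k(z_k)=1$, $g_1'(z_1)\to-2$ and $g_2'(z_2)\to2$.

Take $u=z_1-z_2$ and $\omega=u+z_1+\delta\zeta$, with $|\zeta-i/2|\le1/4$. Then $\omega-ku=z_k+\delta\zeta$. The omitted Gaussian tail has mass at most $2e^{-1/(128\theta)}\le2\delta^4$, so $\chi_k=g_k(z_k+\delta\zeta)+O(\delta^2)$. The factor above equals $-\delta^2(4\zeta^2+1+o(1))$. By Rouché's theorem it has a zero $\zeta=i/2+o(1)$. ∎

For this network the sum rule gives
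$$\mathcal I=4-2\sqrt{1+\delta}-2\sqrt{1-\delta}\sim\delta^2/2,$$
so the constant $8$ in Theorem 2(i) is optimal. The example also shows that accuracy alone can guarantee stability at a small Debye length $\lambda_D$ only if the field error is exponentially small in $\lambda_D^{-2}$.

**Remark 2 (A stable architecture).** Take a constant lifting and a scalar output, and learn the energy $U=\int\mathcal G[\mu]\,d\mu$. It is translation invariant by [1, Appendix A.3]. It is smooth on $H_0^{-r}$, with derivatives bounded on bounded sets, because the layers are smooth compositions in the algebra $H^r$ and pairings with $\mu$.

Its Hessian at the uniform density is diagonal. It vanishes outside $\pm\mathcal K$, since perturbations at other modes leave all layers unchanged. The hypothesis of Theorem 4 therefore consists of finitely many inequalities $\Omega_{kk}\ge0$. The forces are obtained by one backward pass, at cost $O(N)$.

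**Remark 3 (Scope).** The solver is assumed to be a time-independent function of the positions, so moving or randomly shifted grids are not covered. Neither is the discontinuous lifting used in the experiments of [1]. The theorems are compatible with large stable parameter regions, such as the one found in [9]. Theorem 3 does not determine the saturation temperature, and Theorem 4 is proved in continuous time.

## 7. Conclusions

The finite-grid instability comes from broken translation symmetry, and a mesh is only one way to break it. For energy-conserving solvers, the sum rule gives the exact amount of instability that results. For general solvers, stability of all cold beams forces the dispersion relation of PIF.

For learned solvers, the symmetry should therefore be built into the architecture. An alias-free network can be arbitrarily accurate and still heat a Maxwellian in time proportional to $\log N$. A translation-invariant learned energy that satisfies finitely many sign conditions preserves the temperature for times exponential in $N$.

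## References

1. S. Muralikrishnan, C. M. John, J. Kelling, M. Bussmann, R. Speck, P. Gibbon, NEOPIC: A neural operator framework for particle-based kinetic plasma simulations, arXiv:2610.40528 (2026).
2. A. B. Langdon, Effects of the spatial grid in simulation plasmas, J. Comput. Phys. 6 (1970) 247–267.
3. C. K. Birdsall, N. Maron, Plasma self-heating and saturation due to numerical instabilities, J. Comput. Phys. 36 (1980) 1–19.
4. H. R. Lewis, Energy-conserving numerical approximations for Vlasov plasmas, J. Comput. Phys. 6 (1970) 136–141.
5. A. B. Langdon, "Energy-conserving" plasma simulation algorithms, J. Comput. Phys. 12 (1973) 247–268.
6. E. G. Evstatiev, B. A. Shadwick, Variational formulation of particle algorithms for kinetic plasma simulations, J. Comput. Phys. 245 (2013) 376–398.
7. M. S. Mitchell, M. T. Miecnikowski, G. Beylkin, S. E. Parker, Efficient Fourier basis particle simulation, J. Comput. Phys. 396 (2019) 837–847.
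8. C.-K. Huang, Y. Zeng, Y. Wang, M. D. Meyers, S. Yi, B. J. Albright, Finite grid instability and spectral fidelity of the electrostatic particle-in-cell algorithm, Comput. Phys. Commun. 207 (2016) 123–135.
9. D. C. Barnes, L. Chacón, Finite spatial-grid effects in energy-conserving particle-in-cell algorithms, Comput. Phys. Commun. 258 (2021) 107560; arXiv:1910.10833.
10. L. C. Adams, G. R. Werner, J. R. Cary, Grid instability growth rates for explicit, electrostatic momentum- and energy-conserving particle-in-cell algorithms, arXiv:2503.13697 (2025).
11. T. S. Motzkin, O. Taussky, Pairs of matrices with property L. II, Trans. Amer. Math. Soc. 80 (1955) 387–401.
12. H. H. Bauschke, O. Güler, A. S. Lewis, H. S. Sendov, Hyperbolic polynomials and convex analysis, Canad. J. Math. 53 (2001) 470–488.
13. O. Heinävaara, Tracial joint spectral measures, arXiv:2310.03227 (2023).
14. H. W. Bode, Network Analysis and Feedback Amplifier Design, Van Nostrand, 1945.
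15. Y. Guo, W. A. Strauss, Instability of periodic BGK equilibria, Comm. Pure Appl. Math. 48 (1995) 861–894.
16. D. Han-Kwan, T. T. Nguyen, Instabilities in the mean field limit, J. Stat. Phys. 162 (2016) 1639–1653.
17. C. Jarzynski, Nonequilibrium equality for free energy differences, Phys. Rev. Lett. 78 (1997) 2690–2693.
18. B. Simon, Trace Ideals and Their Applications, 2nd ed., American Mathematical Society, 2005.
19. N. Fournier, A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, Probab. Theory Related Fields 162 (2015) 707–738.
20. I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679–1706.
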